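# Sub and super solutions of the $p$-Laplacian that enclose no local minimizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brezis and Nirenberg [1] proved that, for the Laplacian, ordered sub and super solutions which are not solutions enclose a local minimizer of the energy. Li and Xuan [2] stated a version for the $p$-Laplacian under strict differential inequalities. We find the exact range of both statements on smooth bounded domains of $\mathbb R^n$, $n\ge2$, for $C^1$ sub and super solutions and nonlinearities $f(x,u)$ that are locally Lipschitz in $u$ with at most critical growth. The first holds exactly for $p=2$, and the second exactly for $1<p\le2$. For $p>2$ it suffices that the inequalities hold with a margin $h$ such that $|\{h<t\}|=o(t^{n(p-2)/p})$, and $o$ cannot be replaced by $O$. Our main example also shows that, for every $p\ne2$, the strong comparison principle fails for $-\Delta_pu=g(x)$ with a smooth sign-changing source.

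*Mathematics Subject Classifications:* 35J92, 35B51, 35J20.
*Key words:* local minimizer, sub and super solutions, $p$-Laplacian, strong comparison principle.

## 1 Introduction

Minimizing the energy between a sub solution and a super solution produces a solution, but not always a local minimizer. For example, $\underline u=\overline u=0$ are sub and super solutions of $-\Delta u=\lambda u$, and $0$ is not a local minimizer once $\lambda$ exceeds the first eigenvalue. Some strictness is needed, and this paper determines how much.

Throughout, $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded domain with $C^\infty$ boundary, and $1<p<\infty$. We write $a(\xi)=|\xi|^{p-2}\xi$ and $\Delta_pu=\operatorname{div}a(\nabla u)$, which is opposite in sign to the notation of [2]. Consider
$$-\Delta_pu=f(x,u)\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\tag{1.1}$$
and the functional
$$\Phi(u)=\frac1p\int_\Omega|\nabla u|^p-\int_\Omega F(x,u),\qquad F(x,u)=\int_0^uf(x,s)\,ds.$$
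We always assume that $f$ is a Carathéodory function, that $f(x,\cdot)$ is Lipschitz on bounded intervals uniformly in $x$, and that
$$|f(x,s)|\le K(1+|s|^{q-1}).$$
Here $q=p^*=np/(n-p)$ if $p<n$, and $q>p$ is arbitrary if $p\ge n$.

A *pair* consists of functions $\underline u\le\overline u$ in $C^1(\overline\Omega)$, with $\underline u\le0\le\overline u$ on $\partial\Omega$, whose *defects*
$$\underline\mu=\Delta_p\underline u+f(x,\underline u),\qquad\overline\mu=-\Delta_p\overline u-f(x,\overline u)$$
are nonnegative distributions. We ask whether
$$M=\{v\in W_0^{1,p}(\Omega):\underline u\le v\le\overline u\}$$
contains a local minimizer of $\Phi$ in $W_0^{1,p}(\Omega)$ under one of the following hypotheses.

- **(N)** Neither $\underline u$ nor $\overline u$ is a solution of (1.1).
- **(S)** $\underline\mu,\overline\mu\ge h$ for some $h\in L^1_{\rm loc}(\Omega)$ with $h>0$ a.e.

For $p=2$, Brezis and Nirenberg [1] showed that (N) suffices. Li and Xuan [2] considered (N) for linear operators in divergence form in their Theorem 2.4. In their Theorem 3.3 they stated the conclusion for $\Delta_p$ when both defects are strictly positive.

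For $p\neq2$, the usual argument combines the theorem on $C_0^1$ and $W_0^{1,p}$ minimizers [3, 2] with a strong comparison principle. Such principles are known for nonnegative sources [4, 5], for sources with a locally uniform gap together with a Hopf boundary condition [6], and for certain autonomous equations [7, 8]. See [9] for recent progress when $p<2$. The classical obstructions require an absorption term and, when $f$ is Lipschitz, $p>2$; see the example in [5] and the flat cores in [10].

The closest work on the size of the defects is by Boureanu, Noris and Terracini [11]. For subcritical $f$ satisfying a monotonicity condition, they prove that neighborhoods of the cones $\{v\ge\underline u\}$ and $\{v\le\overline u\}$ are invariant under a pseudogradient flow. For $p\ne2$ they assume integrability of $1/h$. Their exponent is $n(p-2)/p$ for $2<p<n$, and is larger than $n(p-2)/p$ for $p\ge n$, $p>2$.

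In this paper we prove the following results.

1. For every $p\ne2$, (N) is not sufficient, even if $f$ is smooth, bounded and nondecreasing in $u$ (Theorem 2.2).
2. For $1<p<2$, (S) is sufficient with no integrability condition on $1/h$. So is (N), provided that $\underline u$ and $\overline u$ have no zeros in $\Omega$ (Theorem 3.1).
3. For $p\ge2$, (S) is sufficient if $|\{h<t\}|=o(t^{n(p-2)/p})$ as $t\to0$ (Theorem 4.1). When $p=2$ this condition is automatic.
4. For $p>2$, $o$ cannot be replaced by $O$. Moreover, (S) is not sufficient even if all data are smooth up to the boundary and the defects are positive at every point of $\Omega$ (Theorem 4.3). Thus Theorem 3.3 of [2] is false for $p>2$.

The first result rests on Theorem 2.1. There we construct a smooth solution of $-\Delta_pu=g(x)$ that does not change at all on one side of a hyperplane when $g$ is slightly perturbed at a fixed distance on the other side. No absorption term is present, and one function $u$ works for all $p\ne2$. To our knowledge this phenomenon is new. The nonlinearities in our counterexamples depend on $x$, and we do not claim optimality within the class of autonomous equations.

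We now collect some notation and lemmas. Put
$$\sigma(\xi,\eta)=a(\xi+\eta)-a(\xi),\qquad G(\xi,\eta)=\tfrac1p|\xi+\eta|^p-\tfrac1p|\xi|^p-a(\xi)\cdot\eta .$$
For $\eta\neq0$ and $\rho=(|\xi|+|\eta|)^{p-2}$,
$$\sigma\cdot\eta\ge c\rho|\eta|^2,\qquad|\sigma|\le C\rho|\eta|,\qquad G\ge c\rho|\eta|^2.\tag{1.2}$$
The first two inequalities are standard [12, Lemma 2.1]. The third follows from $G=\int_0^1\sigma(\xi,t\eta)\cdot\eta\,dt$.

Let $\beta(t)=e^{-1/t}$ for $t>0$ and $\beta(t)=0$ for $t\le0$. Every positive power of $\beta$ is smooth. Define
$$\theta(y)=c\int_0^{|y|}\beta(t-1)\beta(2-t)\,dt,$$
with $c$ chosen so that $\theta=1$ for $|y|\ge2$. Then $a(\nabla\theta)\in C_c^\infty$ for every $p$. We call $1-\theta(4(\cdot-x)/r)$ the *standard bump* of the ball $B_r(x)$. Finally, set $\delta_k=8^{-k}$.

**Lemma 1.1** *For $g\in L^\infty(\Omega)$, the equation $-\Delta_pv=g$ has a unique solution $v\in W_0^{1,p}(\Omega)$. The map $g\mapsto v$ is order preserving and is continuous from $L^\infty(\Omega)$ to $C^1(\overline\Omega)$.*

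Existence, uniqueness and monotonicity are classical. By the $L^\infty$ estimate [4] and Lieberman's theorem [13], bounded sets of $L^\infty(\Omega)$ are mapped to bounded sets of $C^{1,\alpha}(\overline\Omega)$ for some $\alpha>0$. Continuity then follows from compactness and uniqueness.

The next lemma uses the truncation argument of Struwe [14] and Alama [15]. Let $H(t)=t^2$ for $0\le t\le1$ and $H(t)=t^q$ for $t\ge1$.

**Lemma 1.2** *For any pair, $\Phi$ attains its minimum on $M$, and every minimizer $u_0$ is a solution of (1.1) in $C^1(\overline\Omega)$. For $v\in W_0^{1,p}(\Omega)$,*
$$\Phi(v)-\Phi(u_0)\ge\big[\Phi(\overline u+(v-\overline u)^+)-\Phi(\overline u)\big]+\big[\Phi(\underline u-(\underline u-v)^+)-\Phi(\underline u)\big].\tag{1.3}$$
*For $0\le w\in W_0^{1,p}(\Omega)$,*
$$\Phi(\overline u+w)-\Phi(\overline u)\ge\langle\overline\mu,w\rangle+\int_\Omega G(\nabla\overline u,\nabla w)-C\int_\Omega H(w).\tag{1.4}$$

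**Proof.** Put $Tv=\max\{\underline u,\min\{v,\overline u\}\}$, so that $Tv\in M$. The set $M$ is thus nonempty. It is weakly closed and bounded in $L^\infty$, so the minimum is attained. Comparing integrands pointwise shows that $\Phi(v)-\Phi(Tv)$ equals the right side of (1.3). This proves (1.3).

Inequality (1.4) follows from
$$\int_0^t[f(x,\overline u+s)-f(x,\overline u)]\,ds\le CH(t).$$

Let $\widetilde\Phi$ be the functional associated with $f(x,Ts)$. It differs from $\Phi$ by a constant on $M$, so (1.3) holds for $\widetilde\Phi$ as well. Its first bracket equals $\langle\overline\mu,w\rangle+\int G(\nabla\overline u,\nabla w)\ge0$, where $w=(v-\overline u)^+$. The second is nonnegative in the same way. Hence $u_0$ minimizes $\widetilde\Phi$ on $W_0^{1,p}(\Omega)$ and solves (1.1). Lemma 1.1 gives its regularity. □

**Remark 1.1** If $v_j\to u_0$ in $W_0^{1,p}$, then $w_j=(v_j-\overline u)^+\to0$ in $W_0^{1,p}$. In proving that $u_0$ is a local minimizer, we only show that the right side of (1.4) is nonnegative at $w_j$ for large $j$. The second bracket of (1.3) is handled by the change $u\mapsto-u$.

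**Lemma 1.3** *Let $m>1$, $0<\tau\le1\le\Lambda$ and $S=\{x\in\Omega:|x_1-b|<\tau\}$. Let $z\in C^1(\overline\Omega)$ vanish on $\partial\Omega$. Suppose that a vector field $\sigma$ satisfies $\operatorname{div}\sigma=0$ in $S$ and*
$$\sigma\cdot\nabla z\ge\Lambda^{-1}|\nabla z|^m,\qquad|\sigma|\le\Lambda|\nabla z|^{m-1}\quad\text{in }S.\tag{1.5}$$
*Then, with $C=C(n,m,\Omega)$,*
$$\sup_{\Omega\cap\{x_1=b\}}|z|\le C(\Lambda^2/\tau)^n\|z\|_{L^m(S)}.$$

This is Moser's iteration [16]. Since the dependence on $\Lambda$ and $\tau$ matters, a proof is included in the appendix.

## 2 The $p$-Poisson equation

By Sard's theorem, we may translate $\Omega$ so that the hyperplane $\{x_1=0\}$ meets $\Omega$ and is nowhere tangent to $\partial\Omega$. Write $\Omega^-=\Omega\cap\{x_1<0\}$.

**Theorem 2.1** *There is $u\in C^\infty(\overline\Omega)$, with $u\ge0$, $u=0$ on $\partial\Omega$ and $u\not\equiv0$ in $\Omega^-$, which has the following properties for every $p\in(1,\infty)$, $p\ne2$.*

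1. *The function $g=-\Delta_pu$ belongs to $C^\infty(\overline\Omega)$.*
2. *For each $\tau>0$ there is $\epsilon>0$, depending also on $p$, such that if $\|h\|_\infty\le\epsilon$ and $h=0$ in $\Omega\cap\{x_1<\tau\}$, then the solution $v\in W_0^{1,p}(\Omega)$ of $-\Delta_pv=g+h$ satisfies*
$$v\equiv u\quad\text{in }\Omega^-.$$

The function $u$ alternates between thin slabs where it vanishes and thin slabs where its gradient does not vanish. A perturbation of size $t$ has energy of order $t^p$ in slabs of the first kind and $t^2$ in those of the second. Because these powers differ, a small perturbation is raised to a power greater than one each time it crosses both kinds. Infinitely many slabs extinguish it.

**Proof.** **1.** We first construct $u$. Choose $d\in C^\infty(\overline\Omega)$, positive in $\Omega$, with $d=0$ and $\nabla d\ne0$ on $\partial\Omega$. Write $\nabla'=(\partial_2,\dots,\partial_n)$. By transversality and compactness, after multiplying $d$ by a large constant, there is $c_0>0$ such that
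$$|\nabla'd|\ge1\quad\text{on }\{x\in\overline\Omega:|x_1|\le c_0,\ d(x)\le2\}.\tag{2.1}$$
Set
$$\phi(s)=2e\,\beta\big((s-3)(5-s)\big),\qquad\Theta(t)=\int_0^t\beta(1-r)\,dr.$$
The function $\phi$ is supported in $[3,5]$ and has maximum $\phi(4)=2$. Also $|(\log\phi)'|\ge c>0$ on $\{0<\phi\le1\}$. With $s=x_1/\delta_k$, define
$$w_k(x)=\phi(s)d(x),\qquad u_k=e^{-k^2}\Theta(w_k).$$
Where $\phi(s)>0$, we have $\nabla w_k=\phi(s)X_k$ with
$$X_k=\nabla d+\delta_k^{-1}(\log\phi)'(s)\,d\,e_1.$$

There is $k_0\ge1$ such that, for $k\ge k_0$,
$$|X_k|\ge1\quad\text{on }\{\phi(s)>0,\ w_k\le2\}.\tag{2.2}$$
Indeed, if $d\le2$ this follows from (2.1). If $d>2$, then $\phi(s)<1$, so $|X_k|\ge2c\delta_k^{-1}-\|\nabla d\|_\infty$.

Let $U$ be the standard bump of a ball contained in $\Omega^-$, and put
$$u=U+\sum_{k\ge k_0}u_k.$$
The terms have disjoint supports, and the series converges in $C^\infty(\overline\Omega)$.

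**2.** On the set in (2.2),
$$a(\nabla u_k)=e^{-(p-1)k^2}\beta(1-w_k)^{p-1}\phi(s)^{p-1}a(X_k).$$
Moreover $a(\nabla u_k)=0$ where $w_k\ge1$ or $\phi(s)=0$. By (2.2), each derivative of $a(X_k)$ on that set is bounded by a constant times a power of $[\delta_k(s-3)(5-s)]^{-1}$. The factor $\phi^{p-1}$ vanishes to infinite order at $3$ and $5$.

Hence $a(\nabla u_k)$ is smooth on $\overline\Omega$, with $C^j$ norm at most $C_je^{-(p-1)k^2}\delta_k^{-N_j}$, where $C_j,N_j$ do not depend on $k$. These bounds are summable in $k$, which proves property 1.

**3.** Let $h$ vanish for $x_1<\tau$, with $\|h\|_\infty\le1$. Put $z=v-u$ and $\sigma=a(\nabla v)-a(\nabla u)$. By Lemma 1.1 and the estimate quoted after it, $\|z\|_{C^1}\le C$. Here and below, constants are independent of $h$ and $k$. We have $\sigma\cdot\nabla z\ge0$ in $\Omega$, and
$$\operatorname{div}\sigma=0\quad\text{in }\Omega\cap\{x_1<\tau\}.\tag{2.3}$$

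Fix an open interval $I\Subset(3,5)$ on which $\phi\cdot\max d\le\frac12$. For each $k\ge k_0$, consider two slabs.

- In $\Omega\cap\{1<x_1/\delta_k<2\}$ we have $u=0$. Thus (1.5) holds with exponent $p$ and $\Lambda=1$.
- In $\Omega\cap\{x_1/\delta_k\in I\}$ we have $|\nabla u|\ge ce^{-k^2}$, by (2.2). Thus (1.2) gives (1.5) with exponent $2$ and $\Lambda=e^{Ck^2}$.

Let $m=\min\{p,2\}$, $\ell=\max\{p,2\}$ and $\nu=\ell/m>1$. Denote by $S_k$ the slab with exponent $m$, and by $S_k'$ the slab with exponent $\ell$. Both lie in $\{\delta_k<x_1<5\delta_k\}$ and have width comparable to $\delta_k$.

**4.** Fix $k_1\ge k_0$ with $8\delta_{k_1}\le\tau$, and define
$$t_k=\sup\{|z(x)|:x\in\Omega,\ x_1\le8\delta_k\}.$$
We claim that
$$t_{k+2}\le e^{Ck^2}t_k^{\,\nu}\qquad(k\ge k_1).\tag{2.4}$$

Let $\zeta(x_1)$ equal $1$ to the left of $S_k'$, equal $0$ to its right, and be affine in between. Testing (2.3) with $\zeta^\ell z$ and using (1.5) in $S_k'$, we obtain
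$$E:=\int_\Omega\zeta^\ell\sigma\cdot\nabla z\le\ell\Lambda\int_{S_k'}(\zeta|\nabla z|)^{\ell-1}|\zeta'z|\le\ell\Lambda(\Lambda E)^{1-1/\ell}\|\zeta'z\|_{L^\ell(S_k')}.$$
Therefore $E\le e^{Ck^2}t_k^\ell$. Since $\zeta=1$ on $S_{k+1}$,
$$\int_{S_{k+1}}|\nabla z|^m\le e^{Ck^2}t_k^\ell.$$

Lines in the $x_2$ direction leave $S_{k+1}$ only through $\partial\Omega$, where $z=0$. Integration along these lines gives
$$\|z\|_{L^m(S_{k+1})}\le\operatorname{diam}(\Omega)\,\|\nabla z\|_{L^m(S_{k+1})}.$$
This is where $n\ge2$ is essential. Lemma 1.3 now shows that $|z|\le t:=e^{Ck^2}t_k^\nu$ on the middle hyperplane $\{x_1=b\}$ of $S_{k+1}$.

The functions $(\pm z-t)^+\mathbf 1_{\{x_1<b\}}$ are Lipschitz and vanish on $\partial\Omega$. Testing (2.3) with them and using (1.2) shows that they vanish identically. Hence $|z|\le t$ for $x_1\le b$. Since $b>\delta_{k+1}=8\delta_{k+2}$, this proves (2.4).

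**5.** Iterating (2.4), we find
$$t_{k_1+2j}\le(Bt_{k_1})^{\nu^j},\qquad\log B=C\sum_{i\ge0}\nu^{-i-1}(k_1+2i)^2<\infty.$$
By Lemma 1.1, $Bt_{k_1}\le B\|z\|_\infty\le\frac12$ if $\|h\|_\infty$ is small enough. Then $t_{k_1+2j}\to0$, and so $z=0$ in $\Omega^-$. □

**Remark 2.1** Take a small smooth $h\ge0$, $h\not\equiv0$, supported in a closed ball $\overline B$ inside one of the slabs where $u=0$. Then $u\le v$ and $u\not\equiv v$, but $u=v$ in $\Omega^-$. By the strong maximum principle [17], $v>0=u$ near $\overline B$. Consequently, in the domain $\Omega\setminus\overline B$, the functions $u$ and $v$ are distinct ordered solutions of the *same* equation $-\Delta_pw=g$, and they agree on an open set.

We now apply Theorem 2.1 to sub and super solutions.

**Theorem 2.2** *Let $p\ne2$. There exist a bounded $f\in C^\infty(\overline\Omega\times\mathbb R)$ with $0\le\partial_sf\le C$, and a pair $0\le\underline u\le\overline u$ which vanishes on $\partial\Omega$ and satisfies (N), such that no element of $M$ is a local minimizer of $\Phi$, even in the $C_0^1$ topology.*

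**Proof.** Let $u$ and $g$ be as in Theorem 2.1. Choose $0\le h\in C_c^\infty(\Omega\cap\{x_1>0\})$, $h\not\equiv0$, so small that the theorem applies to $2h$. Let $\underline u=u$, and let $\overline u\in W_0^{1,p}(\Omega)$ solve $-\Delta_p\overline u=g+2h$. Then $\underline u\le\overline u$, with equality in $\Omega^-$.

Take a ball $B\Subset\Omega^-$ with $\nabla u\ne0$ on $\overline B$, and take $0\not\equiv\varphi\in C_c^\infty(B)$. For $\lambda>0$, define
$$f(x,s)=g(x)+h(x)+\lambda\varphi(x)^2\arctan(s-u(x)).$$
Both defects equal $h$, so (N) holds. Every $v\in M$ equals $u$ in $B$, and hence
$$\frac{d^2}{dt^2}\Phi(v+t\varphi)\Big|_{t=0}=\int_BDa(\nabla u)\nabla\varphi\cdot\nabla\varphi-\lambda\int_B\varphi^4.$$
For large $\lambda$ this is negative for all $v\in M$. □

## 3 The singular $\Delta_p$ operator

In Theorem 2.2, the set where the sub solution and its gradient both vanish disconnects $\Omega$, and the sub solution solves the Dirichlet problem in one of the pieces. For $p<2$ this is the only kind of obstruction.

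**Theorem 3.1** *Let $1<p<2$, and let $(\underline u,\overline u)$ be a pair. For each $\psi\in\{\underline u,\overline u\}$ and each connected component $D$ of*
$$\{x\in\Omega:|\psi(x)|+|\nabla\psi(x)|>0\},$$
*assume that either the defect of $\psi$ is not zero in $D$, or $\psi\not\equiv0$ on $\partial D$. Then every minimizer $u_0$ of $\Phi$ on $M$ is a local minimizer in $W_0^{1,p}(\Omega)$.*

*In particular, this holds under (S). It also holds under (N) if $\underline u$ and $\overline u$ have no zeros in $\Omega$.*

Step 1 below is a logarithmic estimate of the kind used in [18]. The weight $\rho$ need not be locally integrable, so an ordinary cutoff may have infinite weighted energy. We use $u_0$ itself as the cutoff.

**Proof.** **1.** Put $z=\overline u-u_0\ge0$ and $\sigma=a(\nabla\overline u)-a(\nabla u_0)$. Since $f$ is locally Lipschitz, there is $L$ such that
$$\int_\Omega\sigma\cdot\nabla\varphi+L\int_\Omega z\varphi\ge0\qquad\text{for }0\le\varphi\in W_0^{1,p}(\Omega).\tag{3.1}$$
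Take $\varphi=u_0^2/(z+\epsilon)$. On $\{\nabla z\ne0\}$ put $\rho=(|\nabla u_0|+|\nabla z|)^{p-2}$. Integrals containing $\rho$ are taken over this set. By (1.2),
$$c\int\rho\,\frac{u_0^2|\nabla z|^2}{(z+\epsilon)^2}\le C\int\rho\,\frac{|u_0||\nabla z|}{z+\epsilon}|\nabla u_0|+L\int_\Omega u_0^2.$$
Since $p<2$, we have $\rho|\nabla u_0|^2\le|\nabla u_0|^p$ and $\rho\ge c>0$. Young's inequality therefore gives
$$\int_\Omega u_0^2\,|\nabla\log(1+z/\epsilon)|^2\le C\tag{3.2}$$
uniformly in $\epsilon>0$.

**2.** Let $D$ be one of the components associated with $\overline u$. We claim that each $x\in D$ has a neighborhood in which either $z\equiv0$ or $z>0$ a.e. This is clear if $z(x)>0$. If $z(x)=0$, then also $\nabla z(x)=0$, so $u_0(x)\ne0$ or $\nabla u_0(x)\ne0$.

Suppose that $u_0(x)\ne0$, and choose a ball $B\ni x$ on which $|u_0|\ge c>0$. If $z$ vanishes on a subset of $B$ of positive measure, then (3.2) and Poincaré's inequality bound $\log(1+z/\epsilon)$ in $L^2(B)$. Letting $\epsilon\to0$ gives $z\equiv0$ in $B$.

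Suppose that $\nabla u_0(x)\ne0$. Near $x$ we have $\sigma=A\nabla z$, where
$$A=\int_0^1Da(\nabla u_0+t\nabla z)\,dt$$
is bounded and uniformly elliptic. By (3.1), $z$ is a nonnegative supersolution of $-\operatorname{div}(A\nabla z)+Lz=0$. The weak Harnack inequality [19, Theorem 8.18] gives $z\equiv0$ near $x$. This proves the claim.

By connectedness, either $z\equiv0$ in $D$ or $z>0$ a.e. in $D$. In the first case $\overline\mu=0$ in $D$. Moreover $\overline u=u_0=0$ on $\partial D\cap\partial\Omega$, while $\overline u=0$ on $\partial D\cap\Omega$ by the definition of $D$. The hypothesis excludes this case. Thus
$$z>0\quad\text{a.e. on }\{\nabla\overline u\ne0\}.\tag{3.3}$$

**3.** Let $v_j$ and $w_j$ be as in Remark 1.1. Put
$$G_j=G(\nabla\overline u,\nabla w_j),\qquad E_j=\int_\Omega G_j,\qquad\Gamma_j=\{w_j>0,\ \nabla\overline u\ne0\}.$$
Then $E_j\to0$. Since $v_j-u_0>z$ on $\Gamma_j$, (3.3) implies $|\Gamma_j|\to0$.

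Write $|\nabla w_j|=g_1+g_2$, where $g_1=|\nabla w_j|\mathbf 1_{\{|\nabla w_j|\le|\nabla\overline u|\}}$. By (1.2),
$$g_1\le\|\nabla\overline u\|_\infty,\qquad g_1\le CG_j^{1/2}\mathbf 1_{\Gamma_j},\qquad g_2\le CG_j^{1/p}.$$
We have $w_j\le C(P_1+P_2)$, where $P_i(x)=\int_\Omega|x-y|^{1-n}g_i(y)\,dy$ [19, Lemma 7.14].

Fix $r\in(\frac{2n}{n+2},2)$. This potential maps $L^\infty(\Omega)$ to $L^\infty(\Omega)$ and $L^r(\Omega)$ to $L^2(\Omega)$ [19, Lemma 7.12]. By the Hardy–Littlewood–Sobolev inequality it also maps $L^p$ to $L^{p^*}$; note that $1<p<n$. Hence
$$\|P_1\|_\infty\le C,\qquad\|P_1\|_2^2\le C|\Gamma_j|^{2/r-1}E_j,\qquad\|P_2\|_{p^*}\le CE_j^{1/p}.$$

Put $s=\min\{2,p^*\}>p$. The function $H$ is increasing and doubling, and $P_1$ is uniformly bounded. Therefore $H(w_j)\le C(P_1^2+P_2^s+P_2^{p^*})$, and
$$\int_\Omega H(w_j)\le C\big(|\Gamma_j|^{2/r-1}+E_j^{s/p-1}+E_j^{p^*/p-1}\big)E_j.$$
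The factor in parentheses tends to zero. The right side of (1.4) is thus nonnegative for large $j$, and Remark 1.1 completes the proof. □

**Remark 3.1** For $p=2$ one recovers the result of [1] under our standing assumptions. Indeed, (N) and the strong maximum principle give $z>0$ in $\Omega$, so $|\{w_j>0\}|\to0$. It follows that $\int H(w_j)\le o(1)\|\nabla w_j\|_2^2$.

## 4 The degenerate $\Delta_p$ operator

For $p>2$, the size of the defects matters.

**Theorem 4.1** *Let $p\ge2$. Suppose that a pair satisfies (S) with*
$$|\{x\in\Omega:h(x)<t\}|=o\big(t^{n(p-2)/p}\big)\quad\text{as }t\to0^+.\tag{4.1}$$
*Then every minimizer of $\Phi$ on $M$ is a local minimizer in $W_0^{1,p}(\Omega)$.*

For $p>2$, condition (4.1) follows from $1/h\in L^{n(p-2)/p}(\Omega)$. It is therefore weaker than each of the conditions in [11, Theorem 2.6(ii)]. The proof uses the following inequality.

**Lemma 4.2** *Let $p\ge2$, and let $h\ge0$ satisfy (4.1). For each $\eta>0$ there is $t_0\in(0,1]$ such that*
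$$\int_\Omega\min\{w,t_0\}^2\le\eta\int_\Omega(hw+|\nabla w|^p)\qquad\text{for }0\le w\in W_0^{1,p}(\Omega).$$

**Proof.** Let $t_j=2^{-j}t_0$ and $E_j=\{w>t_j\}$ for $j\ge0$. The left side is at most $4\sum_jt_j^2|E_j|$. Fix $N>0$.

If $|E_{j+1}|\ge2|\{h<Nt_j\}|$, then $h\ge Nt_j$ on at least half of $E_{j+1}$. Hence
$$t_j^2|E_j|\le\frac2N\,t_j\int_{E_{j+1}}h.$$

Otherwise, apply the Poincaré inequality
$$\int|\varphi|^p\le C|\{\varphi\ne0\}|^{p/n}\int|\nabla\varphi|^p$$
to $\varphi=\min\{(w-t_{j+1})^+,t_{j+1}\}$, which equals $t_j/2$ on $E_j$. This gives
$$t_j^2|E_j|\le Ct_j^{2-p}|\{h<Nt_j\}|^{p/n}\int_{E_{j+1}\setminus E_j}|\nabla w|^p.$$

Since $\sum_jt_j\mathbf 1_{E_{j+1}}\le4w$, summing over $j$ yields
$$\int_\Omega\min\{w,t_0\}^2\le\frac{32}N\int_\Omega hw+C\sup_{0<t\le t_0}\Big(t^{2-p}|\{h<Nt\}|^{p/n}\Big)\int_\Omega|\nabla w|^p.$$
Choose $N=32/\eta$, and then choose $t_0$ by (4.1). □

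**Proof of Theorem 4.1.** We may replace $h$ by $\min\{h,1\}$. Then $\langle\overline\mu,w\rangle\ge\int hw$ for $0\le w\in W_0^{1,p}$, by density. Also $G(\xi,\nabla w)\ge c|\nabla w|^p$ and $H(t)\le\min\{t,t_0\}^2+C(t_0)t^q$. By Lemma 4.2 with $\eta$ small and the Sobolev inequality, the right side of (1.4) is at least
$$\tfrac c2\|\nabla w\|_p^p-C\|\nabla w\|_p^q.$$
Since $q>p$, this is nonnegative when $\|\nabla w\|_p$ is small. Now apply Remark 1.1. □

Neither smoothness nor the borderline version of (4.1) can replace (4.1).

**Theorem 4.3** *Let $p>2$ and $x_0\in\partial\Omega$. There exist a nonlinearity $f(x,s)=b_0(x)+b(x)s$ with bounded coefficients, and a pair whose defects are continuous on $\overline\Omega$ and positive on $\overline\Omega\setminus\{x_0\}$, such that no element of $M$ is a local minimizer of $\Phi$, even in the $C_0^1$ topology. Either one of the following can be required in addition.*

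*(i) The functions $b_0,b,\underline u,\overline u,\underline\mu,\overline\mu$ belong to $C^\infty(\overline\Omega)$.*

*(ii) Both defects are at least $h=c|x-x_0|^{p/(p-2)}$ for some $c>0$. In particular, $|\{h<t\}|=O(t^{n(p-2)/p})$.*

**Proof.** **1.** Assume $x_0=0$. Let $\mathbf n$ be the inner unit normal there, and let $D=B_1(5\mathbf n)$. Choose $k_0\ge1$ so that $\delta_k\overline D\subset\Omega$ for $k\ge k_0$. Let $U$ be the standard bump of $D$. For $0<\kappa<1$ put
$$Y=-\Delta_pU,\qquad J=\int_D|\nabla U|^p=\int_DYU,\qquad b_*=\frac{(p-1)Y}{U+\kappa}-\kappa.$$
By dominated convergence, $\int_Db_*U^2\to(p-1)J$ as $\kappa\to0$. Since $p>2$, we can fix $\kappa$ so that
$$\frac12\int_Db_*U^2>\frac{p-1}pJ.\tag{4.2}$$

We shall also use
$$|\Delta_p\theta|\le C\theta.\tag{4.3}$$
This needs checking only as $t=|y|-1\to0^+$. There $\theta\ge ct^2e^{-1/t}$ and $|\Delta_p\theta|\le Ct^{-2}e^{-(p-1)/t}$, so (4.3) follows from $p>2$.

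**2.** Let $\gamma_k=e^{-k^2}$ in case (i), and $\gamma_k=\delta_k^{p/(p-2)}$ in case (ii). Put $\lambda_k=\gamma_k^{p-2}\delta_k^{-p}$ and
$$A_{k_0}=\{|x|\ge\delta_{k_0}\},\qquad A_k=\{\delta_k\le|x|\le8\delta_k\}\quad(k>k_0).$$
Choose smooth cutoffs $0\le\chi_k\le1$ which equal $1$ on $A_k$, vanish outside its $\delta_k/8$ neighborhood, and satisfy $|D^j\chi_k|\le C_j\delta_k^{-j}$. Then $\chi_k=0$ on $\delta_iD$ for $i\ne k$, $i\ge k_0$. Summing over $k\ge k_0$, define
$$u_*=\sum\gamma_kU(x/\delta_k),\qquad Z=\sum(\gamma_k-\gamma_{k+1})\theta(x/\delta_k),$$
$$b=\sum\lambda_k\Big[\frac{(p-1)Y(x/\delta_k)}{U(x/\delta_k)+\kappa}-\kappa\chi_k(x)\Big].$$
For $0<\epsilon<\frac12$, set
$$f(x,s)=-\Delta_pu_*+b\,(s-u_*),$$
$$\underline u=u_*-\epsilon(u_*+\kappa Z),\qquad\overline u=u_*+\epsilon(u_*+\kappa Z).$$
Clearly $\underline u\le\overline u$, and $\underline u\le0\le\overline u$ on $\partial\Omega$.

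The gradients of the terms of $u_*$ and $Z$ have pairwise disjoint supports. Thus $\Delta_p$ acts term by term, and the $k$-th terms of $\Delta_pu_*$ and $\Delta_pZ$ are $O(\lambda_k\gamma_k)$. In case (i), all these series converge in $C^\infty(\overline\Omega)$. In case (ii), $\lambda_k=1$ and $\sum\gamma_k/\delta_k<\infty$. Hence $b$ is bounded, $\underline u,\overline u\in C^1(\overline\Omega)$, and the defects are continuous on $\overline\Omega$.

**3.** Write $\mu_+=\overline\mu$ and $\mu_-=\underline\mu$. A direct computation gives
$$\mu_\pm=\pm\big((1\pm\epsilon)^{p-1}-1\big)(-\Delta_pu_*)-(\epsilon\kappa)^{p-1}\Delta_pZ-\epsilon b\,(u_*+\kappa Z).$$
On $A_k$,
$$Z=\gamma_{k+1}+(\gamma_k-\gamma_{k+1})\theta(x/\delta_k).$$

In $\delta_kD$ we have $Z=\gamma_k$ and $b=\lambda_kb_*(x/\delta_k)$. The terms of order $\epsilon$ containing $Y$ cancel, which leaves
$$\mu_\pm=\lambda_k\gamma_k\big[\epsilon\kappa(U+\kappa)+O(\epsilon^2)\big]\ge(\epsilon\kappa^2-C\epsilon^2)\lambda_kZ.$$
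In $A_k\setminus\delta_kD$ we have $u_*=\Delta_pu_*=0$ and $b\le-\kappa\lambda_k$. Also $|\Delta_pZ|\le C\lambda_kZ$, by (4.3). Therefore
$$\mu_\pm\ge(\epsilon\kappa^2-C\epsilon^{p-1})\lambda_kZ.$$

The constants do not depend on $k$, and $p-1>1$. So for small $\epsilon$,
$$\mu_\pm\ge\tfrac12\epsilon\kappa^2\lambda_k\gamma_{k+1}>0\quad\text{on }A_k\cap\overline\Omega,\ \text{for all }k\ge k_0.$$
In case (ii), this gives $\mu_\pm\ge c|x|^{p/(p-2)}$.

**4.** Suppose that $u\in M$ is a local minimizer in the $C_0^1$ topology. Then $u$ is a weak solution of (1.1). In $D$ define $W(y)=u(\delta_ky)/\gamma_k-U(y)$. We have $|W|\le2\epsilon$ and
$$-\operatorname{div}\sigma(\nabla U,\nabla W)=b_*W\quad\text{in }D.$$
Take $0\le\zeta\in C_c^\infty(D)$ equal to $1$ on $\operatorname{supp}U$, and test with $\zeta^pW$. By (1.2),
$$c\int_D\zeta^p|\nabla W|^p\le C\epsilon\int_D\zeta^{p-1}(1+|\nabla W|^{p-1})+C\epsilon^2.$$
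Young's inequality gives
$$\int_{\operatorname{supp}U}|\nabla W|^p\le C\epsilon,\tag{4.4}$$
with $C$ independent of $k$, $u$ and $\epsilon$.

Let $\varphi_k=\gamma_kU(\cdot/\delta_k)$. Since $u$ is a solution and $F$ is quadratic in $s$,
$$\Phi(u-\varphi_k)-\Phi(u)=\gamma_k^p\delta_k^{n-p}\Big[\int_DG(\nabla U+\nabla W,-\nabla U)-\frac12\int_Db_*U^2\Big].$$
By (4.4), as $\epsilon\to0$ the first integral tends to
$$\int_DG(\nabla U,-\nabla U)=\frac{p-1}pJ,$$
uniformly in $k$ and $u$. By (4.2), we may therefore fix $\epsilon$ in advance so that $\Phi(u-\varphi_k)<\Phi(u)$ for every $k\ge k_0$. Since $\varphi_k\to0$ in $C_0^1$, this is a contradiction. □

**Remark 4.1** For $2<p\le n$, example (i) satisfies every hypothesis of [2, Theorem 3.3]. The proof given there passes from $\underline u<u_0<\overline u$ almost everywhere to the inclusion of a $C_0^1$ ball around $u_0$ in the order interval. That implication is not valid. Theorems 3.1 and 4.1 establish the stated conclusion for $p\le2$, and for $p>2$ under (4.1).

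## 5 Appendix

**Proof of Lemma 1.3.** Let $s\ge1$, and let $\zeta(x_1)\ge0$ be Lipschitz and vanish for $|x_1-b|\ge\tau$. Test $\operatorname{div}\sigma=0$ with $\zeta^m|z|^{m(s-1)}z$, which vanishes on $\partial S$. With $X=\|\zeta|z|^{s-1}\nabla z\|_m$, (1.5) and Hölder's inequality give
$$(m(s-1)+1)\Lambda^{-1}X^m\le m\Lambda X^{m-1}\big\|\zeta'|z|^s\big\|_m.$$
Since $m(s-1)+1\ge s$, it follows that
$$\|\nabla(\zeta|z|^s)\|_m\le(m+1)\Lambda^2\big\|\zeta'|z|^s\big\|_m.$$

Put $\chi=n/(n-1)$, so that $W_0^{1,m}(\Omega)\hookrightarrow L^{m\chi}(\Omega)$. Let
$$S^j=\{x\in\Omega:|x_1-b|<\tau(1+2^{-j})/2\}.$$
Choose $s=\chi^j$, and choose $\zeta$ equal to $1$ on $S^{j+1}$ and to $0$ outside $S^j$, with $|\zeta'|\le2^{j+2}/\tau$. Then
$$\|z\|_{L^{m\chi^{j+1}}(S^{j+1})}\le(C2^j\Lambda^2/\tau)^{\chi^{-j}}\|z\|_{L^{m\chi^j}(S^j)}.$$
The lemma follows by iteration, because $\sum_{j\ge0}\chi^{-j}=n$ and $\sum_{j\ge0} j\chi^{-j}<\infty$. □
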